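# Approximating the Optimal Sequential Policy for Budgeted Learning of Belief Net Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

In budgeted distribution learning, a learner buys individual feature values, under a fixed budget, to estimate the parameters of a belief net with known structure. Li et al. (2010) left open how well the Bayes-optimal solution can be approximated. We address this question for expected KL loss and Dirichlet priors with hyperparameters at least 1, letting the learner choose its estimator.

We first give an efficient non-sequential algorithm that approximates the best *sequential* policy on every graph and at every budget. Its ratio depends only on the in-degree $k$, the smallest prior mean $\gamma$, the alphabet size and a ratio of costs, and not on the number of variables. For binary variables with unit costs, we determine the largest possible advantage of sequential probing. It is $(9/8)^k$, up to a factor $O(k)$, under uniform priors. Under general priors it is $\gamma^{-(k+1)}$, up to a logarithm, for fixed $k\ge2$.

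We then consider small $\gamma$, for $d$ binary unit-cost variables. For bounded treewidth, we give an efficient sequential $O(\log d)$-approximation, once the budget exceeds a polynomial in $d/\gamma$. For arbitrary graphs, round-robin is a $12d$-approximation. If learning parity with noise is hard at every noise rate $n^{-\delta}$, $\delta<1$, then no efficient policy achieves $d^{1-\varepsilon}$, even at in-degree two.

## 1. Introduction

Suppose a clinic has a belief net relating diseases to test results, a prior over its conditional probability tables, and a fixed sum to spend on improving them. Each purchase, or *probe*, reveals one feature of one patient. The clinic could order all of its probes in advance. It could also work sequentially, screening patients for a rare condition before ordering further tests, or using one downstream test to rule out many upstream faults. The best sequential policy reasons with a posterior that is an exponentially large mixture. How close can an efficient learner come to it?

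Li, Póczos, Szepesvári and Greiner (2010) introduced this task as *Budgeted Distribution Learning* (BDL). For unit costs, they found the best non-sequential allocation for independent variables, and for complete 2-node networks with BDe priors and even budgets. They also showed that exact allocation with general costs is NP-hard, and that sequential policies can do strictly better. They closed by raising the question of approximation.

Section 2 gives the framework. Section 3 shows that a probe buys only a bounded total effective sample size, however many tables it bears on through inference. This yields an allocation algorithm whose ratio to the sequential optimum is constant when the in-degree, alphabets and cost ratios are bounded and the prior means stay away from zero. Two constructions show that its dependence on in-degree and prior means is close to the best possible for allocations.

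Section 4 allows very rare events, for binary unit-cost variables. Here every allocation can lose a nearly linear factor. For bounded treewidth and polynomially large budgets, we give a sequential policy that loses only a logarithmic factor. For arbitrary graphs we show, under a cryptographic assumption, that no efficient policy improves polynomially on the guarantee of round-robin. The appendix contains all proofs.

### 1.1. Related Work

The risk criterion comes from Tong and Koller (2001), whose learner can set variables rather than merely observe them. Budgeted learning of classifiers and bandits goes back to Lizotte et al. (2003) and Madani et al. (2004). Constant-factor approximations are known for budgeted bandits (Guha & Munagala, 2008; Guha, 2026). They assume independent arms, whereas one of our probes can change the posterior of many tables.

Krause and Guestrin (2005) select observations in a known graphical model. Scarlett and Cevher (2017) give minimax bounds for active structure recovery. Harding et al. (2026) give minimax plans for buying whole records from priced sources. We know of no earlier nontrivial approximation guarantee against the Bayes-optimal sequential policy for BDL with dependent variables.

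Our tools have several sources. Barnes, Han and Özgür (2020) and Barnes and Özgür (2021) bound the trace of the Fisher information by the information in a transcript, and then apply the van Trees inequality (Gill & Levit, 1995). Proposition 1 adapts their idea to table rows, Dirichlet priors and unequal costs. Our examples use two-phase sampling (Neyman, 1938) and group testing (Dorfman, 1943). Section 4.1 combines classical optimal design with shallow elimination trees (Bodlaender et al., 1995). Section 4.2 uses the edge masks of Chaum (1988) on a sparse graph, as in Bell et al. (2020), to protect a circuit against probing, in the spirit of Ishai et al. (2003).

## 2. Budgeted Distribution Learning

We are given a directed acyclic graph on $X_1,\dots,X_d$. Variable $X_i$ takes $r_i$ values, where $2\le r_i\le r$, and has at most $k$ parents $\mathbf U_i$. A *row* $e=(i,u)$ has the parameter vector $\theta_e=P_\theta(X_i=\cdot\mid\mathbf U_i=u)$. Its weight $p_e=P_\theta(\mathbf U_i=u)$ does not depend on $\theta_e$. The following holds throughout.

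**Assumption A1.** The rows are independent, with $\theta_e\sim\mathrm{Dirichlet}(\alpha_e)$ and every $\alpha_{e,x}\ge1$.

Row $e$ has *strength* $s_e=\sum_x\alpha_{e,x}$ and means $m_{e,x}=\alpha_{e,x}/s_e$. The *margin* is $\gamma=\min_{e,x}m_{e,x}$.

Instances $\mathbf X^1,\mathbf X^2,\dots$ are independent given $\theta$. Probing $X_i^j$ costs $c_i>0$, and the total cost may never exceed $B$. A *policy* chooses probes sequentially, may randomize, and may return to earlier instances. An *allocation* fixes all probes in advance. From the transcript $D$, the learner outputs $\hat\theta$, with risk

$$J=\mathbb E\,\mathrm{KL}(P_\theta\|P_{\hat\theta})=\sum_e\mathbb E\big[p_e\,\mathrm{KL}(\theta_e\|\hat\theta_e)\big].$$

Let $J^*$ and $J^{\rm alloc}$ be the least risks over policies and over allocations, respectively.

Li et al. fix $\hat\theta$ to be the posterior mean. We allow any estimator, which can only lower the benchmark $J^*$. Our algorithms use their own efficiently computable estimators.

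Let $\tilde c_i$ be the least cost among $X_i$ and its descendants, and let $\rho=\max_i c_i/\tilde c_i$. Thus $\rho=1$ for unit costs, for independent variables with arbitrary costs, and whenever costs do not decrease along arcs. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3. Allocation in General Belief Nets

The basic fact is that every learner, sequential or not, divides a bounded total sample size among the rows. Write $q_e=(\mathbb E\sqrt{p_e})^2$.

**Proposition 1.** *For every learner with budget $B$, there are numbers $\nu_e\ge0$ such that*

$$J\ \ge\ \sum_{e=(i,u)}\frac{(r_i-1)\,q_e}{8(s_e+\nu_e)},\qquad \sum_{e=(i,u)}\tilde c_i\,\nu_e\ \le\ \frac{3\ln r}{2\gamma}\,B .$$

### 3.1. Family Allocation Algorithm, FAA

This suggests treating the tables as separate problems. Define the convex functions

$$f_i(n)=(r_i-1)\max_p\sum_u\frac{p_u}{s_{(i,u)}+np_u},$$

where $p$ ranges over probability vectors. Let $C_i$ be the total cost of $X_i$ and its parents.

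> **FAA**
> 1. Minimize $\sum_if_i(n_i)$, to within a factor $4/3$, over reals $n_i\ge0$ with $\sum_iC_in_i\le B$.
> 2. For each $i$, probe $X_i$ and $\mathbf U_i$ in $\lfloor n_i\rfloor$ fresh instances.
> 3. Estimate table $i$ by its Dirichlet means, updated with these instances only.

Evaluating $f_i$ is a concave maximization, so FAA runs in polynomial time. It performs no inference in the network.

**Proposition 2.** *For every graph, cost vector and budget,*

$$J(\mathrm{FAA})\le 12\,(k+1)\,\rho\,(2/\gamma)^{k+1}\ln r\cdot J^*.$$

*For binary variables with uniform priors, $J(\mathrm{FAA})\le 34\,(k+1)\,\rho\,(9/8)^k J^*$.*

### 3.2. How Much Sequential Policies Can Gain

**Proposition 3.** *Consider binary variables with unit costs.*

*(a) For each $k\ge1$, there are a network of in-degree $k$ with uniform priors, and a budget, such that $J^{\rm alloc}\ge\frac1{20}(9/8)^kJ^*$.*

*(b) For each $k\ge2$ and $\gamma\le1/32$, there is a graph of in-degree $k$, on $\Theta(k\gamma^{-k-1})$ variables, with the following property. For arbitrarily large budgets, some prior of margin $\gamma$ gives*

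$$J^{\rm alloc}/J^*=\Omega\big(\gamma^{-(k+1)}/\ln(1/\gamma)\big).$$

*The moral graph has treewidth at most $k+2$.*

In (a), the policy screens for unusual parent values shared by many children. In (b), screening gains $\gamma^{-k}$, and group testing gains almost another $\gamma^{-1}$. So no allocation algorithm can improve the base $9/8$ or the exponent of $\gamma$ in Proposition 2.

## 4. Sequential Policies

For $k=2$, Proposition 3(b) says that every allocation can lose a factor $\Omega(d/\ln d)$, even at treewidth four. We now ask whether an efficient sequential policy can recover this loss.

**Assumption A2.** All variables are binary, all costs are 1, and $B$ is an integer.

### 4.1. Bounded Treewidth

Suppose the moral graph has treewidth $w$. Removing at most $w+1$ vertices leaves components of at most half the size. Place these vertices on a path, and attach the components beneath it recursively. This gives a rooted forest of depth $h\le(w+1)\log_2(2d)$ in which every moral edge joins two vertices on a common path from a root.

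The variables above $X_t$ in this forest separate its subtree from all other variables. We call an assignment $z$ to them a *context* of $t$. There are at most $d(2d)^{w+1}$ pairs $(t,z)$.

Any policy can be made to probe the forest from the top down, at $h$ times the cost. After a pilot sample, we can optimize over top-down policies with a convex program. Put $Q=d\,(2/\gamma)^{k+1}$.

**Proposition 4.** *There is an absolute constant $C$ such that, under A2 and for $B\ge Q^C$, a learner running in time polynomial in $d^{\,w+1}$, $B$ and the input length achieves*

$$J\le C\,(w+1)\log_2(2d)\,J^*.$$

The margin affects only the budget threshold. The prior strengths are unrestricted, and may far exceed $B$.

### 4.2. Arbitrary Graphs

*Round-robin* buys $\lfloor B/d\rfloor$ complete instances and outputs the posterior mean.

**Proposition 5.** *Under A2, round-robin has risk at most $12d\,J^*$.*

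Our hardness result uses low-noise learning parity with noise, in its dual form (Alekhnovich, 2003; Boyle et al., 2018).

**Assumption LPN($\delta$).** Let $\mathbf H$ be a uniform $\lceil n/2\rceil\times n$ matrix over $\mathbb F_2$. Let $A\in\mathbb F_2^n$ have independent Bernoulli$(1/\lceil n^\delta\rceil)$ entries. Polynomial-size circuits distinguish $(\mathbf H,\mathbf HA)$ from a uniform pair only with negligible advantage.

Call a policy *efficient* if it runs in time polynomial in $B$ and the input length.

**Proposition 6.** *Assume LPN($\delta$) for some $\delta\in(1/2,1)$. For every efficient policy, there are infinitely many problems satisfying A2, with in-degree two and $B$ polynomial in $d$, on which*

$$J\ \ge\ d^{\frac{2\delta-1}{2-\delta}-o(1)}\,J^*.$$

*This holds even if the final estimator is computationally unbounded, and even if we require $B\ge Q^C$.*

The exponent tends to 1 as $\delta\to1$. In these networks, a few variables determine where the informative rare events occurred, but only a learner that can decode a random linear code can use them.

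## 5. Conclusions

We found three regimes for approximating the optimal sequential policy. With bounded in-degree, alphabets and $\rho$, and prior means away from zero, a simple allocation is within a constant factor. For binary unit-cost networks of bounded treewidth, a sequential policy is within a logarithmic factor at polynomially large budgets. For arbitrary binary unit-cost networks, round-robin has essentially the best efficient guarantee, if LPN($\delta$) holds for all $\delta<1$.

Two questions remain open here: whether Proposition 4 holds at all budgets, and whether an efficient sequential policy can avoid the dependence on $\rho$.

## Appendix: Proofs

### A. Bounds for a Single Row

**Lemma 1.** *Suppose row $e=(i,u)$ is estimated by its Dirichlet mean from $N$ instances with $\mathbf U_i=u$, selected using only non-descendants of $X_i$. Its contribution to $J$ is at most $(r_i-1)\,\mathbb E[p_e/(s_e+N+1)]$. If $N$ is Binomial$(n,\pi)$ given $\theta$, this is at most $(r_i-1)\,\mathbb E[p_e/(s_e+n\pi)]$.*

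*Proof.* The pair $(p_e,N)$ is independent of $\theta_e$. Since $\mathrm{KL}\le\chi^2$, the expected divergence of a Dirichlet vector of strength $s$ from its mean is at most $(r_i-1)/(s+1)$. For the second claim, $Y=1/(N+1)$ has conditional mean at most $1/(n\pi)$. Apply Jensen's inequality to the increasing concave function $Y/(1+s_eY)$. ∎

We include the policy's random seed in $D$, and number the instances in order of first use. Write $\mathbb E_\theta$ for expectation given $\theta$. Define

$$M^j_{e,x}=\mathbb E_\theta\big[\mathbf 1\{\mathbf U_i^j=u\}\,(\mathbf 1\{X_i^j=x\}-\theta_{e,x})\mid D\big],\qquad S_{e,x}=\sum_jM^j_{e,x},$$

$$\nu_e(\theta)=\frac{s_e+1}{s_e(r_i-1)}\sum_x\frac{\mathbb E[S_{e,x}^2\mid\theta_{-e}]}{m_{e,x}},\qquad\nu_e=\mathbb E\,\nu_e(\theta).$$

Here $\theta_{-e}$ denotes all other rows. For a binary row, $\nu_e=\mathbb ES_{e,1}^2/\mathbb E[\theta_{e,1}(1-\theta_{e,1})]$.

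**Lemma 2.** *(a) For every learner, row $e$ contributes at least*

$$\frac{r_i-1}8\,\mathbb E\frac{p_e}{s_e+\nu_e(\theta)}\ \ge\ \frac{(r_i-1)q_e}{8(s_e+\nu_e)}.$$

*(b) If at most $n$ instances are used, then $\nu_e(\theta)\le np_e$.*

*(c) If $X_i$ has no children, then $\mathbb E_\theta S_{e,x}^2\le\theta_{e,x}(1-\theta_{e,x})\,\mathbb E_\theta N_e$, where $N_e$ counts probes of $X_i$ in instances with $\mathbf U_i=u$.*

*Proof.* A Beta variable $y$ with first parameter at least 1 has $\mathbb Ey^2\le2(\mathbb Ey)^2$. By Hölder's inequality,

$$(\mathbb E\sqrt y)^2\ge(\mathbb Ey)^3/\mathbb Ey^2\ge\tfrac12\mathbb Ey.\tag{1}$$

(a) Condition on $\theta_{-e}$ and drop the index $e$. The variable $y=\theta_x\sim\mathrm{Beta}(\alpha_x,s-\alpha_x)$ is independent of the ratios among the other entries of the row. With these ratios fixed, the score of $D$ is the conditional mean of the complete-data score, so

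$$y(1-y)\,\partial_y\ln P_\theta(D)=S_x .$$

The joint density $\varphi$ of $(y,D)$ therefore satisfies $\partial_y[y(1-y)\varphi]=(\alpha_x-sy+S_x)\varphi$. Integration by parts, with vanishing boundary terms, gives

$$\mathbb E\Big[\big(\sqrt y-\hat\theta_x^{1/2}\big)(sy-\alpha_x-S_x)\Big]=\tfrac12\,\mathbb E[\sqrt y\,(1-y)].$$

Let $v_x=\mathbb E\,y(1-y)=m_x(1-m_x)s/(s+1)$. Since $\mathbb E_\theta S_x=0$, the second factor on the left has mean square $sv_x+\mathbb ES_x^2$. Applying (1) to $\mathrm{Beta}(\alpha_x,s-\alpha_x+1)$ gives $(\mathbb E[\sqrt y(1-y)])^2\ge(1-m_x)v_x/2$. By Cauchy–Schwarz,

$$\mathbb E\big(\sqrt y-\hat\theta_x^{1/2}\big)^2\ge\frac{1-m_x}{8(s+\mathbb ES_x^2/v_x)}.$$

Now use $\mathrm{KL}(\theta\|\hat\theta)\ge\sum_x(\theta_x^{1/2}-\hat\theta_x^{1/2})^2$ and Jensen's inequality with weights $(1-m_x)/(r_i-1)$. Multiplying by $p_e$ and averaging gives the first bound. The second follows by Cauchy–Schwarz.

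(b) The sum defining $S_{e,x}$, before conditioning on $D$, has variance $np_e\theta_{e,x}(1-\theta_{e,x})$. Conditioning cannot increase it.

(c) Reveal all variables other than $X_i$ at the outset. This can only increase $\mathbb E_\theta S_{e,x}^2$. Unprobed values of $X_i$ now contribute zero. The probed ones form a martingale, with variance $\theta_{e,x}(1-\theta_{e,x})$ for each probe counted by $N_e$. ∎

**Lemma 3.** *Let $\pi$ be the $P_\theta$-probability of an assignment to $t$ variables. Then $\mathbb E\pi^{1/2}\ge(\gamma/2)^{t/2}$ and $\mathbb E\pi^{-1/2}\le(2/\sqrt\gamma)^t$. For uniform binary priors, $\mathbb E\pi^{1/2}\ge(2/3)^t$.*

*Proof.* For a single table entry $y$, the bounds with $t=1$ follow from (1), from

$$\mathbb Ey^{-1/2}=\frac{s-1/2}{\alpha-1/2}\,\mathbb Ey^{1/2}\le\frac2{\sqrt{\mathbb Ey}},$$

and from $\int_0^1\sqrt y\,dy=2/3$.

In general, remove the topologically last of the $t$ variables, and let $\pi'$ be the probability of the remaining assignment. Then $\pi$ is $\pi'$ times a convex combination of entries in the removed variable's table. That table is independent of $\pi'$ and of the coefficients. Apply Jensen's inequality and induct. ∎

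### B. Propositions 1, 2 and 5

*Proof of Proposition 1.* The risk bound is Lemma 2(a). For the budget bound, fix $\theta$ and the seed.

A transcript specifies the values of certain cells, so the instances remain independent given it. Thus $M^j_{e,x}$, viewed as a martingale in time, changes only when instance $j$ is probed. No two of these martingales change at the same step, so

$$\mathbb E_\theta S_{e,x}^2=\sum_j\mathbb E_\theta(M^j_{e,x})^2 .$$

Let $P'$ be the law of $\mathbf X^j$ given $D$. Then $M^j_{e,x}=P'(u)\,(P'(x\mid u)-\theta_{e,x})$. By Pinsker's inequality, probability vectors satisfy $\|a-b\|_2^2\le\frac12\|a-b\|_1^2\le\mathrm{KL}(a\|b)$. Hence

$$\sum_{u,x}\mathbb E_\theta(M^j_{(i,u),x})^2\le\mathbb E_\theta\sum_uP'(u)\,\mathrm{KL}\big(P'(\cdot\mid u)\,\|\,\theta_{(i,u)}\big)=I(X_i^j;D\mid\mathbf U_i^j).\tag2$$

For $t>0$, the set $W=\{i:\tilde c_i>t\}$ is closed under taking descendants. We can therefore order all cells topologically, with those outside $W$ first. A cell is independent of earlier cells given its parents. So the right side of (2) is at most $I(X_i^j;D\mid\text{earlier cells})$.

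By the chain rule, these quantities sum over $i\in W$ and all $j$ to the entropy of $D$ given the cells outside $W$. Given those cells, $D$ is a path in a decision tree that branches only at probes of $W$, in at most $r$ ways. Its entropy is at most $\ln r$ times the expected number of such probes.

Integrating over $t$ and using $\tilde c_i\le c_i$ gives

$$\sum_i\tilde c_i\sum_{u,x}\mathbb E_\theta S_{(i,u),x}^2\le B\ln r .$$

Finally, $s_e\ge2$ implies $\nu_e\le\frac3{2\gamma}\sum_x\mathbb ES_{e,x}^2$. ∎

*Proof of Proposition 2.* By Lemma 1, $J(\mathrm{FAA})\le\sum_if_i(\lfloor n_i\rfloor)$. Rounding loses at most a factor $3/2$, as $s_e\ge2$. So $J(\mathrm{FAA})$ is at most twice the minimum in step 1.

Take any competing learner, with risk $J$. Set

$$N_i=\sum_u\nu_{(i,u)},\qquad\lambda=\frac{3(k+1)\rho\ln r}{2\gamma}\ge1.$$

Since $C_i\le(k+1)\rho\tilde c_i$, Proposition 1 shows that $n_i=N_i/\lambda$ is feasible. Also $f_i(N_i/\lambda)\le\lambda f_i(N_i)$. Hence

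$$J(\mathrm{FAA})\le2\lambda\sum_if_i(N_i).$$

In general, $f_i(N_i)\le(r_i-1)\sum_u1/(s_{(i,u)}+\nu_{(i,u)})$, and Lemma 3 gives $q_e\ge(\gamma/2)^k$. Thus $\sum_if_i(N_i)\le8(2/\gamma)^kJ$, which proves the first bound.

For uniform binary priors and a node with $l$ parents, $f_i(n)=2^l/(2^{l+1}+n)$ and $q_e\ge(4/9)^l$. By convexity, its table contributes at least

$$\frac{(4/9)^l\,4^l}{8(2^{l+1}+N_i)}=\frac{(8/9)^l}8\,f_i(N_i)$$

to $J$. The ratio is at most $16\lambda(9/8)^k$, and $48\ln2<34$. ∎

*Proof of Proposition 5.* Let $n=\lfloor B/d\rfloor$. Lemma 1 bounds the risk by $\sum_e\mathbb E[p_e/(s_e+np_e)]$. Lemma 2(a,b) gives $J^*\ge\frac18\sum_e\mathbb E[p_e/(s_e+Bp_e)]$. Finally, $s_e+Bp_e\le\frac32d\,(s_e+np_e)$. ∎

### C. Proposition 3

**(a)** Take a complete directed acyclic graph on $k$ nodes. Add $M$ leaves, each with all $k$ nodes as parents. Let $p_u$ be the distribution of these parents, and let $B=(b+1)M$.

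By Lemma 2(a,c) and convexity,

$$J^{\rm alloc}\ge\frac M8\sum_u\mathbb E\frac{p_u}{2+(b+1)p_u}=(1-o(1))\frac{M2^k}{8b}\qquad(b\to\infty).$$

A sequential policy first reads the parents in $N$ instances, where $kN\le M$, and obtains counts $N_u$. It then reads each leaf in

$$\min\Big\{N_u,\ \Big\lfloor b\sqrt{N_u}\Big/\sum_{u'}\sqrt{N_{u'}}\Big\rfloor\Big\}$$

instances of type $u$. Put $W_k=\sum_u\sqrt{p_u}$. By Lemma 1 and bounded convergence, the risk per leaf has upper limit at most $\mathbb EW_k^2/b$ as $N\to\infty$.

Splitting on the first node gives $W_k=\sqrt y\,W'+\sqrt{1-y}\,W''$, with $y$ uniform and $W',W''$ independent copies of $W_{k-1}$. Hence $\mathbb EW_k=(4/3)^k$ and

$$\mathbb EW_k^2\le\mathbb EW_{k-1}^2+(16/9)^{k-1}.$$

It follows that $\mathbb EW_k^2\le2(16/9)^k$. The parents' own tables, estimated by their prior means, contribute at most $k$. Taking $b$, then $N$, then $M$ large makes the ratio at least $(1-o(1))(9/8)^k/16$.

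**(b)** We may treat some rows as known exactly. Indeed, for a fixed graph and budget there are finitely many deterministic policies. The optimal risk of each is a continuous function of the expectations of $p_e\theta_{e,x}\ln\theta_{e,x}$ and $P_\theta(D=\tau)\,p_e\theta_{e,x}$, over the finitely many transcripts $\tau$. So replacing known rows by sufficiently strong Beta priors with the same means changes $J^*$ and $J^{\rm alloc}$ arbitrarily little.

*The network.* Let $g$ be the power of two in $(1/(32\gamma),1/(16\gamma)]$. Let $b=\lceil k\gamma^{-k}\rceil$ and $M=bg$. The variables are:

- $k$ known Bernoulli$(\gamma)$ roots;
- $Y_1,\dots,Y_M$, each having all the roots as parents;
- a chain $Z_j=Z_{j-1}\oplus Y_j\oplus\text{noise}$, with $Z_0=0$ and known Bernoulli$(\gamma)$ noise.

When all roots equal 1, $Y_j$ has an unknown parameter $\theta_j$, with prior mean $\gamma$ and strength $\sqrt n$. Its other rows are known and equal $\gamma$. The bags $\{\text{roots},Z_{j-1},Y_j,Z_j\}$ give the treewidth bound. We let $n\to\infty$, with

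$$B=nb\,(5+\log_2g)=O\big(nM\gamma\ln(1/\gamma)\big).$$

*Allocations.* Reveal the roots for free, and consider an instance in which all equal 1. A fixed set of $t$ probes is equivalent to at most $t$ independent bits. These are the probed $Y_j$, and the parities of the noise and unprobed $Y_j$ between consecutive probed $Z$'s, counting $Z_0$ as probed.

The bits depend on disjoint sets of $Y_j$, and the centered functions of one bit form a one-dimensional space. Bessel's inequality therefore gives

$$\sum_j\frac{\mathbb E_\theta\big(\mathbb E_\theta[Y_j-\theta_j\mid\text{probes}]\big)^2}{\theta_j(1-\theta_j)}\le t.$$

Summing over instances yields, for large $n$,

$$\sum_j\nu_j\le\gamma^kB\,\frac{\mathbb E\max_j\theta_j}{\mathbb E[\theta_1(1-\theta_1)]}\le2\gamma^kB .$$

Lemma 2(a) now gives

$$J^{\rm alloc}\ge\frac{\gamma^kM^2}{8(M\sqrt n+2\gamma^kB)}=\Omega(M^2/B).$$

*A sequential policy.* Read the roots in $\lceil2n\gamma^{-k}\rceil$ instances, and keep $n$ in which all equal 1. In these, the increments $Z_j\oplus Z_{j-1}$ are independent, with means $\beta_j=\gamma+(1-2\gamma)\theta_j$.

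Split the chain into $b$ blocks of length $g$. If a block has odd parity, bisect it repeatedly, always following the odd half. This takes at most $2+\log_2g$ probes per block, so the policy respects the budget.

Suppose all $\theta_j\in[\gamma/2,2\gamma]$. The search ends at $j$ with probability $\pi_j(\beta)=\beta_j\epsilon_j(\beta)$, where $\epsilon_j$ is the probability that all discarded halves are even. We have $\epsilon_j\ge1-3\gamma g\ge3/4$, and the partial derivatives of $\epsilon_j$ are at most 1 in absolute value.

The Jacobian of $\pi$ is thus $\mathrm{diag}(\epsilon_j)$ plus a matrix of norm at most $3\gamma g\le1/4$. On this box of parameters, it follows that

$$\|\pi(\beta)-\pi(\beta')\|\ge\tfrac12\|\beta-\beta'\|.$$

The empirical frequencies estimate $\pi$ with mean squared error at most $3\gamma g/n$. The least-squares fit in the box therefore has mean squared error $O(\gamma g/n)$. By $\mathrm{KL}\le\chi^2$, each block contributes $O(\gamma^kg/n)$ to the risk.

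With probability $o(1/n)$, either $\theta$ leaves the box or too few instances are kept. We always output a point of the box, so the loss is bounded. Hence $J^*=O(\gamma^kM/n)$, and the ratio is $\Omega(Mn/(\gamma^kB))$, as claimed. ∎

### D. Proposition 4

Write $\tilde Q$ for any factor $Q^{O(1)}$ whose exponent does not depend on $C$. We choose $C$ last.

*The pilot.* Buy $n_0=\lfloor B/(2d)\rfloor\ge B/Q$ complete instances. The posterior is a product of Betas, with mean vector $m$ and diagonal covariance $\Sigma$. Call the pilot *good* if:

- every configuration of every family $(X_i,\mathbf U_i)$ appears at least $BQ^{-10}$ times;
- $P_m(\mathbf U_i=u)\ge Q^{-9}$ for every row.

There are at most $Q$ family configurations. By Lemma 3 and Markov's inequality, each has $P_\theta$-probability at most $Q^{-8}$ with probability at most $Q^{-3}$. Together with Chebyshev's inequality for the counts, this shows that the first condition fails with probability at most $2Q^{-2}$.

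Next, $P_m(\mathbf U_i=u)=\mathbb E[p_e\mid\text{pilot}]$. If this is below $Q^{-9}$, then $p_e\le Q^{-8}$ has posterior probability at least $1/2$. So the second condition also fails with probability at most $2Q^{-2}$.

After a bad pilot, buy $n_0$ more complete instances. By Lemmas 1–3, the conditional risk is at most

$$\sum_e\frac1{s_e+n_0}\le4d\sum_e\frac1{s_e+B}\le32QJ^*.$$

Bad pilots thus contribute $O(J^*)$.

From now on, condition on a good pilot. Let $J'$ be the optimal conditional risk with a further budget $B$. Its average over all pilots is at most $J^*$. It suffices to achieve risk $O(hJ')$ with $B/2$ further probes.

*Local estimates.* Put $\Delta=\theta-m$ and $\sigma^2=\operatorname{tr}\Sigma$. Goodness gives $m_e,1-m_e\ge Q^{-10}$ and $\sigma^2\le\tilde Q/B$. The Beta laws are log-concave, so $\mathbb E\|\Delta\|^4=O(\sigma^4)$.

Let $K$ be the box $|\Delta_e|\le\min(m_e,1-m_e)/(2d)$. By Markov's inequality, $\Pr(\theta\notin K)\le\tilde Q\sigma^4$. Let

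$$F=\mathrm{diag}\Big(\frac{P_m(\mathbf U_i=u)}{m_e(1-m_e)}\Big),\qquad\|v\|_F^2=v^\top Fv .$$

The probability of any event $E$ in one instance is a sum of products of $d$ table entries. Hence, for $\theta\in K$, $P_\theta(E)$ is within a factor 2 of $P_m(E)$, and its first two derivatives are bounded by $\tilde QP_m(E)$. By Taylor's theorem, $\mathrm{KL}(P_\theta\|P_{\theta'})=\Theta(\|\theta-\theta'\|_F^2)$ for $\theta,\theta'\in K$. When $\theta\in K$, clipping an estimate to $K$ increases neither loss.

*The convex program.* A *design* is an array $0\le a_{t,z}\le B$ such that $a_{t',z'}\le a_{t,z}$ whenever $t'$ lies directly below $t$ and $z'$ extends $z$. Let $G_{t,z}(\theta)$ be $P_\theta(z)$ times the Fisher information matrix of $P_\theta(X_t\mid z)$. Define

$$\mathrm{cost}(a)=\sum_{t,z}a_{t,z}P_m(z),\qquad\mathcal I(a)=\sum_{t,z}a_{t,z}G_{t,z}(m),$$

$$\Psi(a)=\operatorname{tr}\big[F(\Sigma^{-1}+\mathcal I(a))^{-1}\big].$$

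The function $\Psi$ is convex, and its coefficients can be computed by junction-tree inference. Within the stated time, we can find a design $a^\circ$ that minimizes $\Psi$ up to a factor 2, subject to $\mathrm{cost}(a)\le B/8$.

Every design has $\mathcal I(a)\preceq BF\preceq\tilde Q\Sigma^{-1}$, so $\Psi(a)\ge\sigma^2/\tilde Q$. For large $C$, errors of size $\tilde Q\sigma^4$ or $\tilde Q\sigma^2/B$ are therefore an arbitrarily small fraction of $\Psi(a)$.

*Lower bound on $J'$.* Take any policy. Before each probe, make it read the unread variables above that probe, from the top down. It now makes at most $hB$ probes, in at most $B$ instances. By separation, a probe of $t$ in context $z$ has conditional law $P_\theta(X_t\mid z)$ given the entire past.

Write the expected number of such probes as $a_{t,z}(\theta)P_\theta(z)$. A probe directly below $t$ in context $(z,x)$ must follow a probe of $t$ that returned $x$. So $a(\theta)$ is a design. By the chain rule, the Fisher information of the transcript is

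$$\mathcal I_\theta=\sum_{t,z}a_{t,z}(\theta)\,G_{t,z}(\theta).$$

The design $\bar a=\mathbb E[a(\theta)\mathbf 1_K]$ has cost at most $2hB$. On $K$ we have $\|G_{t,z}(\theta)-G_{t,z}(m)\|\le\tilde QP_m(z)\|\Delta\|$. Off $K$ we use $\|\mathcal I_\theta\|\le B\sum_e1/(\theta_e(1-\theta_e))$ and Cauchy–Schwarz. The last sum has second moment at most $\tilde Q$, since all posterior hyperparameters are at least 3. Therefore

$$\|\mathbb E\mathcal I_\theta-\mathcal I(\bar a)\|\le B\tilde Q\sigma\le\sigma^{-2},\qquad\text{so}\qquad\mathbb E\mathcal I_\theta\preceq\mathcal I(\bar a)+\Sigma^{-1}.$$

The matrix van Trees inequality (Van Trees, 1968; Gill & Levit, 1995) states that

$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq(\mathcal I_0+\mathbb E\mathcal I_\theta)^{-1}$$

for a smooth model and a smooth prior that vanishes on the boundary and has Fisher information $\mathcal I_0$. A Beta$(\alpha,\beta)$ law with $\alpha,\beta\ge3$ and strength $s$ has information

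$$(s-1)(s-2)\Big(\frac1{\alpha-2}+\frac1{\beta-2}\Big),$$

which is at most three times its inverse variance. So $\mathcal I_0\preceq3\Sigma^{-1}$.

Every estimator clipped to $K$ thus has $\mathbb E\|\hat\theta-\theta\|_F^2\ge\Psi(\bar a)/4$. Parameters outside $K$ account for at most $\tilde Q\sigma^4$ of this. Hence $J'=\Omega(\Psi(\bar a))$. Since $\bar a/(16h)$ is feasible,

$$\Psi(a^\circ)\le32h\,\Psi(\bar a)=O(hJ').\tag3$$

*The policy.* For each of $B$ fresh instances, draw $\xi$ uniformly from $[0,B]$. Walk down the forest, probing $t$ in context $z$ exactly when $\xi<a^\circ_{t,z}$. If this would exceed $B/2$ probes in total, stop and output $m$.

For $\theta\in K$, the unrestricted number of probes has mean at most $B/4$ and variance at most $dB/4$. So stopping has probability at most $4d/B$, and contributes at most $\tilde Q\sigma^2/B$ to the risk.

Otherwise, let $\psi$ be the gradient at $m$ of the log-likelihood of the new observations. Put $\mathcal I=\mathcal I(a^\circ)$ and $\Lambda=\Sigma^{-1}+\mathcal I$. Output $m+\Lambda^{-1}\psi$, clipped to $K$.

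For the unrestricted process and $\theta\in K$, Taylor expansion and the factor-2 bound give

$$\|\mathbb E_\theta\psi-\mathcal I\Delta\|\le B\tilde Q\|\Delta\|^2,\qquad\mathrm{Cov}_\theta(\psi)\preceq2\mathcal I.$$

Since $\|\Lambda^{-1}\|\le\sigma^2\le\tilde Q/B$, the bias before clipping is $-\Lambda^{-1}\Sigma^{-1}\Delta$ plus a vector of norm at most $\tilde Q\|\Delta\|^2$. The expected squared $F$-error over $K$ is thus at most

$$2\operatorname{tr}\big[F\Lambda^{-1}(\Sigma^{-1}+\mathcal I)\Lambda^{-1}\big]+\tilde Q\sigma^4=2\Psi(a^\circ)+\tilde Q\sigma^4.$$

Outside $K$ the loss is at most $\tilde Q$, which contributes another $\tilde Q\sigma^4$. The risk is $O(\Psi(a^\circ))$, and (3) completes the proof. ∎

### E. Proposition 6

Let $L=n+1$, $\eta=1/\lceil n^\delta\rceil$, $\omega=\eta L$ and $b=\lceil5\omega\log_2L\rceil$. Choose a uniform matrix $\mathbf H\in\mathbb F_2^{b\times L}$, with columns $\mathbf H_\ell$. By a union bound over differences, with probability $1-o(1)$ it is injective on vectors of weight at most $2\omega$.

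Let $\Gamma$ be a bounded-degree expander on $\{1,\dots,L\}$: every set of $t\le L/2$ vertices has $\Omega(t)$ outgoing edges. We write "negl" for quantities smaller than every inverse polynomial in $L$.

*The network.* An *ideal* instance consists of:

- independent Bernoulli$(\eta)$ roots $A_1,\dots,A_L$;
- a leaf $Y_\ell$ below each $A_\ell$, equal to 0 if $A_\ell=0$ and Bernoulli$(\theta_\ell)$ otherwise;
- a uniform mask $R_f\in\mathbb F_2^b$ for each edge $f$ of $\Gamma$;
- gates with at most two inputs, computing each $V_\ell=\mathbf H_\ell A_\ell+\sum_{f\ni\ell}R_f$ and then the partial sums $V_1+\dots+V_\ell$.

The masks cancel in the last sum, which equals $\mathbf HA$. There are $d=\Theta(Lb)=L^{2-\delta+o(1)}$ bits.

In the actual network, each $\theta_\ell$ has a uniform prior. Each deterministic row is given mean error probability $\gamma=1/(dL^2)$. All rows other than the $\theta_\ell$ have strength $2^L$.

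Outside an event of negligible probability, these strong rows are within $\gamma$ of their means. Any one instance can then be coupled to an ideal instance, with failure probability at most $2d\gamma=2/L^2$.

Let $B\ge L^2$ be any fixed polynomial in $L$. Since $Q$ is polynomial in $L$, this allows $B\ge Q^C$.

*Step 1: an inefficient policy.* Suppose $\mathbf H$ is injective as above. In each of $\lfloor B/(2b)\rfloor$ instances, read the last sum and decode it to a vector of weight at most $2\omega$, if possible. Probe $A_\ell$ and $Y_\ell$ on its support.

Outside the negligible event, each instance supplies a sample for $\theta_\ell$ with probability at least $\eta-2/L^2-\text{negl}\ge\eta/2$. Estimate the strong rows by their prior means. Lemma 1 gives

$$J^*=O(Lb/B).\tag4$$

*Step 2: the gates reveal little.* We claim that $t$ adaptive probes of an ideal instance can be simulated efficiently from $(\mathbf H,\mathbf HA)$ and $O(t)$ queries to entries of $A$. We need the simulation only until a query returns 1, so every $Y_\ell$ it must report is 0.

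First draw $V$ uniformly subject to $\sum_\ell V_\ell=\mathbf HA$. This answers all probes of $V$ and its partial sums. Any other node is determined by $A_\ell$, $Y_\ell$ and the masks at a single vertex $\ell$. We say that probing it *opens* $\ell$.

Let $O$ be the set of opened vertices. Let $\bar O$ be $O$ together with all components of $\Gamma-O$ of size at most $L/2$. All edges leaving those components end in $O$, so expansion gives $|\bar O|=O(|O|)$. Also, $\bar O$ grows with $O$. The simulator queries $A$ on $\bar O$.

The incidence map of a connected graph over $\mathbb F_2$ is onto the vectors with sum zero. So, given $A$, the vector consisting of $V$ and the masks touching $O$ is uniform subject to the following equations:

- the defining equation of $V_\ell$, for each $\ell\in O$;
- the sum of the defining equations over each component of $\Gamma-O$.

These equations add up to $\sum_\ell V_\ell=\mathbf HA$. That equation can replace the one for the large component, if there is one. The system then involves only $\mathbf HA$ and the entries of $A$ on $\bar O$. Gaussian elimination samples each newly opened mask, given the values already drawn. This proves the claim.

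*Step 3: finding a 1 is hard.* Consider a polynomial-size algorithm that is given $(\mathbf H,\mathbf HA)$ and queries entries of $A$, stopping at the first 1. Let $T$ be its number of queries. We claim that

$$\Pr(\text{it finds a }1)\le4\eta\,\mathbb ET+\text{negl}.\tag5$$

Run it with all answers set to 0. Let $E_t$ be the event that this run makes a $t$-th query, at position $\ell_t$. For each fixed $\ell$, LPN($\delta$) makes $\sum_{l\ne\ell}\mathbf H_lA_l$ pseudorandom, as $b\le n/2$. So the input hides $A_\ell$. Summing over $\ell$ gives

$$\Pr(E_t,\ A_{\ell_s}=1)\le\eta\Pr(E_t)+\text{negl}\qquad(s\le t).$$

For $t\le t_0=\lceil1/(2\eta)\rceil$, a union bound over $s<t$ gives $\Pr(T\ge t)\ge\frac12\Pr(E_t)-\text{negl}$. Success within $t_0$ queries therefore has probability at most $2\eta\,\mathbb ET+\text{negl}$. By Markov's inequality, $\Pr(T>t_0)\le2\eta\,\mathbb ET$. This proves (5).

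*Step 4: efficient policies.* Fix an efficient policy, which we may assume never repeats a probe. Call a probe of $Y_\ell$ *useful* if $A_\ell=1$ in that instance. Let $t_j\le d$ be the number of probes of instance $j$.

Replace instance $j$ alone by an ideal one. A polynomial-size circuit can generate all other instances itself, to negligible error, and answer probes of instance $j$ by Step 2. A useful probe forces a query that returns 1. Also, $A$ has weight at most $2\omega$ except with negligible probability. By (5), the expected number of useful probes of instance $j$ is $O(\omega\eta\,\mathbb Et_j)+\text{negl}$.

Undoing the replacement changes this expectation by $O(1/L)$. It changes $\mathbb Et_j$ by $O(d/L^2)=o(1)$. Summing over $j\le B$, the expected total number of useful probes is $O(\omega\eta B)$.

This is an average over $\mathbf H$. By Markov's inequality, the same bound, with twice the constant, holds for some $\mathbf H$ that also satisfies (4). Fix such a matrix.

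Let $N_\ell$ count the useful probes of $Y_\ell$. Lemma 2(c) gives $\nu_\ell\le\frac32\mathbb EN_\ell$, and (1) gives $q_\ell\ge\eta/2$. By Lemma 2(a) and convexity, every estimator has

$$J\ \ge\ \frac{\eta L^2}{16\,\big(2L+O(\omega\eta B)\big)}=\Omega\Big(\frac L{\eta B}\Big).$$

Comparing with (4),

$$J/J^*=\Omega\big(1/(\eta b)\big)=L^{2\delta-1-o(1)}=d^{\frac{2\delta-1}{2-\delta}-o(1)}.\qquad∎$$
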